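# Worst-Case Nash Gaps in Multi-Vehicle Games with Asymmetric Interactions: Optimal α-Potentials and Equilibria beyond Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $N$-vehicle game of Hu, Wang, Zhang and Di. Vehicles choose decentralized policies from compact classes and interact through a bounded even kernel with nonnegative, possibly asymmetric weights. Those authors bound the equilibrium error of a rescaled $\alpha$-potential by an asymmetry index $r^\star$ of the weight matrix. We introduce two indices $\underline r\le\overline r\le r^\star/2$, which are the max–min and the min–max of one ratio. We measure errors in units of the horizon times the oscillation of the kernel, in the worst case over all games with a given matrix. For every matrix, $\overline r$ is the exact threshold for rescaled $\alpha$-potentials of any functional form. We then pass this threshold by changing the weights from one coalition to the next: the best achievable Nash gap lies between $\underline r$ and $\min\{\overline r,N(N+2)\underline r\}$. The factor $N(N+2)$ improves to $O(\log N)$ when detailed balance holds up to a fixed factor along every simple path. Both $r^\star/\overline r$ and $\overline r/\underline r$ are unbounded already for three vehicles. We also characterize the matrices for which every game has an exact Nash equilibrium.

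## 1. Introduction

How close to equilibrium can a fleet of self-interested vehicles come when they weigh one another unequally? A car may pay close attention to a truck that hardly reacts to the car. With nonconvex policy classes, such asymmetry can rule out a Nash equilibrium (NE), so one looks for a policy profile from which no vehicle gains much by deviating.

Hu, Wang, Zhang and Di [1] construct such profiles. Let $\lambda_{ij}$ be the weight that vehicle $i$ places on its interaction with vehicle $j$, let $K$ be the interaction kernel, and let $T$ be the horizon. By [1, Theorem 4.3], each $p\in(0,\infty)^N$ defines a potential whose minimizers are approximate NEs. The infimum of their error bounds is

$$
\alpha^\star=T\|K\|_{L^\infty}\,r^\star,\qquad r^\star=\inf_{p>0}\max_i\frac1{p_i}\sum_{j\ne i}|p_i\lambda_{ij}-p_j\lambda_{ji}|. \tag{1.1}
$$

**Challenges in sharpening the guarantee.** Two features of this construction cost accuracy. The imbalance of each pair is divided equally between its two vehicles, even when one could absorb it much more cheaply. Also, a single vector $p$ must serve every group of vehicles. The second issue is the harder one, because optimizing a subgroup under new weights can undo what was achieved under the old weights.

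**Our work.** For a nonempty coalition $S\subset[N]=\{1,\dots,N\}$, put

$$
a_p(S)=\sum_{\{i,j\}\subset S}|p_i\lambda_{ij}-p_j\lambda_{ji}|,\qquad p(S)=\sum_{i\in S}p_i,
$$

and define

$$
\overline r=\inf_{p>0}\max_{S}\frac{a_p(S)}{p(S)},\qquad \underline r=\max_{S}\inf_{p>0}\frac{a_p(S)}{p(S)}. \tag{1.2}
$$

Let $L=T(\sup K-\inf K)$. Each pair in $S$ appears in two of the row sums in (1.1), so

$$
\underline r\le\overline r\le r^\star/2,\qquad L\overline r\le\alpha^\star. \tag{1.3}
$$

We work under the standing assumptions of [1], recalled in Section 3, and prove the following.

- **The optimal potential guarantee.** For every $r>\overline r$, each game has a rescaled $Lr$-potential. For every $0\le r<\overline r$, some game with the same matrix has a cycle of unilateral deviations that each gain more than $Lr$. That game has no such potential (Theorem 4.1).
- **Equilibria beyond that guarantee.** Each game has an $N(N+2)L\underline r$-NE, and no bound below $L\underline r$ holds for all games with the given matrix (Theorem 4.2). The worst-case error is thus determined for every matrix, up to a factor depending only on $N$. The bound (1.1) can overestimate it by an arbitrarily large factor when $N=3$.
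- **Exact cases.** All games with a given matrix have an NE if and only if the weights have the same product in both directions around every cycle. We also determine the worst-case error exactly for one-way and for vertex-transitive interactions (Corollary 4.3).
- **A logarithmic factor.** If detailed balance holds up to a factor $\kappa$ along every simple path, each game has an $O_\kappa(\log N)L\underline r$-NE (Theorem 4.4).

The lower bounds use finite policy classes and specially designed kernels, so a particular game may admit a smaller error. As in [1], the upper bounds rely on global optimizers, and we make no running-time claim.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 sets up the game. Section 4 states the results, and Section 5 separates the three indices by examples. Section 6 contains the proofs. Section 7 lists open questions.

## 2. Related work

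### 2.1 Approximate potentials

Exact and weighted potentials go back to Monderer and Shapley [2], and near-potential games to Candogan, Ozdaglar and Parrilo [3]. The $\alpha$-potential framework for dynamic games was introduced in [4, 5]. It has been developed for distributed games [6], asymmetric network games [7] and large-population limits [8]. The works [5–8] bound $\alpha$ from above by a measure of asymmetry. The closest result to ours is [1], which adds optimized player weights and obtains exact NEs under Kolmogorov's condition. Our results supply lower bounds for each fixed matrix and a construction that uses more than one potential.

### 2.2 Interaction structure and existence of equilibria

Bayer, Kozics and Szőke [9] characterize when a directed public-goods network can be rescaled into a symmetric one. They also treat acyclic networks. Nonexistence of pure equilibria on directed graphs is known for anti-coordination games [10]. Structures that guarantee exact pure equilibria have been characterized for cost-sharing games [11] and resource graph games [12]. Corollary 4.3(a) is a result of that type, and Theorem 4.2 is its quantitative form.

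Several of our tools are borrowed. The relation between subgraph density and sharing edges among their endpoints is classical [13, 14]. Our nonexistence examples use the digraphs that Anbalagan et al. [15] built to study well-supported equilibria. The sorting step in Lemma 6.3 is the one familiar from Edmonds' greedy algorithm [16]. Players are treated in stages according to their scale in [17, 18], for the different purpose of computing multiplicative approximate equilibria.

## 3. Methodology

### 3.1 Problem setup

We use the model of [1], with $N\ge2$. Player $i$ has a compact action set $A_i$ and a nonempty class $\Pi_i\subset C([0,T]\times\mathbb R^d;A_i)$ of policies that are locally Lipschitz in space. Under $\phi\in\Pi=\prod_i\Pi_i$, her state and cost are

$$
dX_{i,t}=b_i(X_{i,t},\phi_i(t,X_{i,t}))\,dt+\sigma_i(X_{i,t},\phi_i(t,X_{i,t}))\,dW_t,\qquad X_{i,0}=\xi_i,
$$

$$
J_i(\phi)=C_i(\phi_i)+\sum_{j\ne i}\lambda_{ij}\mathcal K_{ij}(\phi_i,\phi_j), \tag{3.1}
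$$

where $W$ is a Brownian motion and

$$
C_i=\mathbb E\Big[\int_0^Tf_i(X_{i,t},\phi_i(t,X_{i,t}))\,dt+g_i(X_{i,T})\Big],\qquad 
\mathcal K_{ij}=\mathbb E\int_0^TK(X_{i,t}-X_{j,t})\,dt.
$$

**Assumption 1.** The coefficients $b_i,\sigma_i$ are Lipschitz. The costs $f_i,g_i$ are continuous with at most quadratic growth. The kernel $K$ is bounded, continuous, even and nonconstant. The matrix $\Lambda=(\lambda_{ij})$ is nonnegative with zero diagonal. Each $\Pi_i$ is compact in the compact-open topology.

A *game* always means one satisfying Assumption 1. A constant kernel is excluded only because it decouples the players. Our upper bounds use (3.1), compactness, and two further facts:

- The functions $\mathcal K_{ij}=\mathcal K_{ji}$ take values in an interval of length $L$.
- The functions $C_i$ and $\mathcal K_{ij}$ are continuous on $\Pi$. The proof of [1, Theorem 4.3] establishes this for the expectation of any continuous running and terminal costs of quadratic growth.

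### 3.2 Measures of equilibrium error

The *Nash gap* of a profile is

$$
\mathcal E(\phi)=\max_i\Big(J_i(\phi)-\min_{\psi_i\in\Pi_i}J_i(\psi_i,\phi_{-i})\Big),
$$

and $\phi$ is an $\epsilon$-NE if $\mathcal E(\phi)\le\epsilon$. The gap is continuous, so it attains its minimum. The *worst-case Nash gap* of $\Lambda$ is

$$
e(\Lambda)=\sup\ \frac1L\min_{\phi\in\Pi}\mathcal E(\phi),
$$

where the supremum runs over all games with matrix $\Lambda$.

A function $\Phi:\Pi\to\mathbb R$ is a *rescaled $\alpha$-potential* if there is $p>0$ such that, for all $i$, $\phi$ and $\psi_i$,

$$
\big|J_i(\psi_i,\phi_{-i})-J_i(\phi)-p_i^{-1}\big(\Phi(\psi_i,\phi_{-i})-\Phi(\phi)\big)\big|\le\alpha. \tag{3.2}
$$

Such a function strictly decreases along every unilateral deviation that gains more than $\alpha$. In particular, its minimizers are $\alpha$-NEs.

## 4. Main Results

### 4.1 The optimal α-potential guarantee

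For $p>0$ and a symmetric matrix $w$, set

$$
r(p)=\max_S\frac{a_p(S)}{p(S)},\qquad \Phi^{p,w}=\sum_ip_iC_i+\sum_{i<j}w_{ij}\mathcal K_{ij}.
$$

The potential of [1] is the case $w_{ij}=(p_i\lambda_{ij}+p_j\lambda_{ji})/2$.

**Theorem 4.1.** *Let $\Lambda$ be any nonnegative matrix with zero diagonal.*

*(i) For every $p>0$ there is a symmetric $w\ge0$ with*

$$
\sum_{j\ne i}|p_i\lambda_{ij}-w_{ij}|\le r(p)\,p_i,\qquad i\in[N]. \tag{4.1}
$$

*In every game with matrix $\Lambda$, the function $\Phi^{p,w}$ is a rescaled $Lr(p)$-potential. It has a minimizer, and every minimizer is an $Lr(p)$-NE.*

*(ii) If $0\le r<\overline r$, some game with matrix $\Lambda$ has a finite cycle of unilateral deviations, each lowering the deviator's cost by more than $Lr$. This game has no rescaled $Lr$-potential.*

Part (ii) excludes every function that strictly decreases along all such deviations, whatever its form.

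**Remark.** Replace $r(p)$ in (4.1) by a fixed $r$ and normalize $p\ge\mathbf 1$. This gives a linear feasibility problem in $(p,w)$, and any solution has $r(p)\le r$ by the triangle inequality. Hence $\overline r$ can be found by bisection, as $r^\star$ is in [1].

### 4.2 Equilibria beyond a single potential

The cycles in Theorem 4.1(ii) do not exclude better equilibria elsewhere in $\Pi$. To find them, we need to evaluate joint deviations. For $\phi,\psi\in\Pi$, let $M(\phi,\psi)=\{i:\phi_i\ne\psi_i\}$ and

$$
u_i=J_i(\phi)-J_i(\psi_i,\phi_{-i}),
$$

$$
D_{ij}=\mathcal K_{ij}(\psi_i,\phi_j)+\mathcal K_{ij}(\phi_i,\psi_j)-\mathcal K_{ij}(\phi_i,\phi_j)-\mathcal K_{ij}(\psi_i,\psi_j).
$$

Suppose the players switch from $\phi$ to $\psi$ one at a time. Then player $i$ gains $u_i+\sum_j\lambda_{ij}D_{ij}$, where $j$ runs over her predecessors. For $q>0$, define the *pessimistic gain*

$$
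G^-_q(\phi,\psi)=\sum_iq_iu_i+\sum_{i<j}\min\{q_i\lambda_{ij}D_{ij},\,q_j\lambda_{ji}D_{ij}\}. \tag{4.2}
$$

The *optimistic gain* $G_q^+$ is defined with $\max$ in place of $\min$. When only player $i$ moves, both equal $q_iu_i$.

The key fact is Lemma 6.3: a move that maximizes the pessimistic gain for one weight vector has nonnegative optimistic gain for every weight vector. This lets us change the weights as we proceed.

**Algorithm 1 (Successive rescaling).** Fix $r>\underline r$ and any $\phi^0\in\Pi$, and let $V_1=[N]$. For $k=1,\dots,N$:

1. Choose $q^k>0$ with $a_{q^k}(V_k)\le r\,q^k(V_k)$.
2. Let $\phi^k$ maximize $G^-_{q^k}(\phi^{k-1},\cdot)$ among the profiles that agree with $\phi^{k-1}$ outside $V_k$.
3. Choose $v_k\in V_k$ of largest $q^k$-weight, and set $V_{k+1}=V_k\setminus\{v_k\}$.

Step 1 is possible by (1.2), and Step 2 by compactness.

**Theorem 4.2.** *In every game, the profile $\phi^N$ produced by Algorithm 1 is an $N(N+2)Lr$-NE. Moreover, for every nonnegative $\Lambda$ with zero diagonal,*

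$$
\underline r\ \le\ e(\Lambda)\ \le\ \min\{\overline r,\ N(N+2)\,\underline r\}.
$$

The two sides agree in the following cases.

**Corollary 4.3.**

*(a) Every game with matrix $\Lambda$ has an NE if and only if*

$$
\prod_{k=1}^m\lambda_{i_ki_{k+1}}=\prod_{k=1}^m\lambda_{i_{k+1}i_k}\quad\text{for every cycle }i_1,\dots,i_m,\ i_{m+1}=i_1. \tag{4.3}
$$

*(b) If $\lambda_{ij}\lambda_{ji}=0$ for all $i,j$, then $e(\Lambda)=\max_S\min_{i\in S}\sum_{j\in S}\lambda_{ij}$.*

*(c) If the permutations preserving $\Lambda$ act transitively on $[N]$, then $e(\Lambda)=\frac12\sum_j|\lambda_{1j}-\lambda_{j1}|$.*

The sufficient condition in [1, Theorem 4.5] is (4.3) together with a symmetric zero pattern. Part (a) removes the second requirement and shows that the first is necessary.

### 4.3 Nearly reversible interactions

Let $\kappa\ge1$. Call $\Lambda$ *$\kappa$-reversible* if its zero pattern is symmetric and there is $p>0$ such that

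$$
\prod_{k=1}^{\ell}\frac{p_{i_{k-1}}\lambda_{i_{k-1}i_k}}{p_{i_k}\lambda_{i_ki_{k-1}}}\le\kappa \tag{4.4}
$$

along every simple path $i_0,\dots,i_\ell$ with positive weights. The case $\kappa=1$ is detailed balance. Multiplying each entry of a $1$-reversible matrix by a factor in $[e^{-\delta},e^{\delta}]$ gives an $e^{2N\delta}$-reversible matrix. The ratio $\max_ip_i/\min_ip_i$ is unrestricted.

**Theorem 4.4.** *There is a constant $c_\kappa$, depending only on $\kappa$, such that every $\kappa$-reversible $\Lambda$ satisfies*

$$
\underline r\ \le\ e(\Lambda)\ \le\ c_\kappa(\log N)\,\underline r .
$$

## 5. Examples

Both examples describe two cars and a truck, which is vehicle 3. They depend on a parameter $\mu\ge1$, and all off-diagonal weights are positive.

### 5.1 Unequal sharing of imbalance

Let $\lambda_{12}=\lambda_{21}=\lambda_{23}=1$, $\lambda_{13}=2$ and $\lambda_{31}=\lambda_{32}=1/\mu$. Under $p=(1,1,\mu)$, only the pair $\{1,3\}$ is unbalanced, so $\overline r\le1/(\mu+1)$.

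In contrast, $r^\star\ge1/4$. Otherwise, rows 1 and 2 of (1.1) would give some $p$ with

$$
\frac{p_2}{p_1}\le\frac54,\qquad \frac{p_3}{\mu p_2}\le\frac54,\qquad \frac{p_3}{\mu p_1}\ge\frac74,
$$

which is impossible. Thus $r^\star/\overline r$ is unbounded.

### 5.2 Changing the weights

Let $\lambda_{21}=\lambda_{31}=\lambda_{32}=1$, $\lambda_{12}=2$ and $\lambda_{13}=\lambda_{23}=\mu$. Each two-player coalition can be balanced exactly. For the full coalition, take $p=(1,1,\mu)$. This gives $\underline r\le1/(\mu+2)$, so Theorem 4.2 yields $e(\Lambda)\le15/(\mu+2)$.

However, $\overline r\ge1/9$. Suppose that $r(p)\le1/9$. For positive $x,y$, the inequality $|x-y|\le(x+y)/9$ implies $x\le\frac54y$. The three pairs therefore give

$$
2p_1\le\tfrac54p_2,\qquad \mu p_2\le\tfrac54p_3,\qquad p_3\le\tfrac54\mu p_1.
$$

Multiplying these gives $2\le125/64$, a contradiction.

So the worst-case Nash gap tends to zero as $\mu\to\infty$, while the worst-case guarantee of every rescaled $\alpha$-potential stays at least $L/9$.

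## 6. Proofs

After subtracting constants and dividing all costs by $L$, we may assume that $L=1$ and $0\le\mathcal K_{ij}\le1$.

### Three lemmas

A *finite model* consists of finite strategy sets $\Sigma_i$ and costs

$$
\hat J_i(s)=\hat C_i(s_i)+\sum_{j\ne i}\lambda_{ij}k_{ij}(s_i,s_j),\qquad k_{ij}(s_i,s_j)=k_{ji}(s_j,s_i)\in[0,1].
$$

**Lemma 6.1.** *For each finite model and $\eta\in(0,1)$, there is a game with matrix $\Lambda$ and $L=1$ in which $\Pi_i$ is in bijection with $\Sigma_i$ and $|J_i-\hat J_i|\le\eta\sum_j\lambda_{ij}$.*

*Proof.* Take $d=T=1$, $\xi_i=0$, $f_i=0$ and $dX_i=\phi_i\,dt$. Assign distinct powers of two $x_{i,s}$ to the pairs $(i,s)$ with $s\in\Sigma_i$. Different two-element sets of these numbers have different, nonzero distances. Hence there is an even, continuous, compactly supported $K:\mathbb R\to[0,1]$ with $K(0)=1$ and

$$
K(x_{i,s}-x_{j,s'})=k_{ij}(s,s'),\qquad i\ne j.
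$$

Choose a bounded continuous $g_i$ with $g_i(x_{i,s})=\hat C_i(s)$.

Let $h\ge0$ be continuous, supported in $[0,\eta]$ and of integral one. Represent $s\in\Sigma_i$ by the policy $(t,x)\mapsto x_{i,s}h(t)$, and let $A_i$ be a sufficiently large compact interval. Under this policy, the vehicle rests at $x_{i,s}$ throughout $[\eta,1]$. Thus $C_i=\hat C_i$ and $|\mathcal K_{ij}-k_{ij}|\le\eta$. ∎

**Lemma 6.2.** *For $q>0$, we have $G^+_q(\phi,\psi)=-G_q^-(\psi,\phi)$. If $z^0,\dots,z^m\in\Pi$ agree outside $S$, then*

$$
G_q^-(z^0,z^m)\ \ge\ \sum_{l=1}^mG_q^+(z^{l-1},z^l)-(m+1)\,a_q(S).
$$

*Proof.* Expand $u_i$ in (4.2). Each of $G_q^\pm(\phi,\psi)$ equals $\sum_iq_i(C_i(\phi_i)-C_i(\psi_i))$ plus one term for each pair $\{i,j\}$. That term is the maximum, respectively the minimum, of

$$
q_i\lambda_{ij}d_i+q_j\lambda_{ji}d_j \tag{6.1}
$$

over the two orders in which $i$ and $j$ can switch. Here $d_i,d_j\in[-1,1]$ are the decreases of $\mathcal K_{ij}$ at the two switches. Undoing the switches in reverse order negates (6.1). This proves the first claim.

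For the second claim, put $w_{ij}=(q_i\lambda_{ij}+q_j\lambda_{ji})/2$ for pairs inside $S$. Put $w_{ij}=w_{ji}=q_i\lambda_{ij}$ for $i\in S$ and $j\notin S$, and put $w_{ij}=0$ for the remaining pairs.

Suppose $M(\phi,\psi)\subset S$. For a pair not contained in $S$, the quantity (6.1) equals $w_{ij}(d_i+d_j)$. For a pair inside $S$, it differs from $w_{ij}(d_i+d_j)$ by $\frac12(q_i\lambda_{ij}-q_j\lambda_{ji})(d_i-d_j)$. Hence

$$
\big|G_q^\pm(\phi,\psi)-\big(\Phi^{q,w}(\phi)-\Phi^{q,w}(\psi)\big)\big|\le a_q(S).
$$

Apply this to the $m$ steps and to $(z^0,z^m)$. The differences of $\Phi^{q,w}$ telescope. ∎

For $B\subset[N]$, write $\psi^B$ for the profile equal to $\psi$ on $B$ and to $\phi$ elsewhere.

**Lemma 6.3 (Change of weights).** *Fix $\phi\in\Pi$, $q>0$ and $\tau\in[0,\infty)^N$. Let*

$$
H(\psi)=G^-_q(\phi,\psi)-\sum_{i\in M(\phi,\psi)}q_i\tau_i.
$$

*Suppose that $H(\psi)\ge H(\psi^B)$ for every $B$. If $q'>0$ and $q'\ge\delta q$ for some $\delta\ge0$, then*

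$$
G^+_{q'}(\phi,\psi)\ \ge\ \sum_{i\in M(\phi,\psi)}q_i'\tau_i+\delta H(\psi)\ \ge\ 0.
$$

*Proof.* We have $H(\psi)\ge H(\phi)=0$, and we may assume $\psi\ne\phi$. Relabel the players so that $M(\phi,\psi)=\{1,\dots,n\}$ and the ratios $\rho_i=q_i'/q_i$ are nondecreasing on this set. Put

$$
\gamma_i=u_i-\tau_i+\sum_{j<i}\lambda_{ij}D_{ij},\qquad Y_l=\sum_{i=l}^nq_i\gamma_i.
$$

Let $B=\{1,\dots,l-1\}$. Replacing $\psi$ by $\psi^B$ preserves those $u_i$ and $D_{ij}$ whose indices lie in $B$, and sets the others to zero. Therefore

$$
0\le H(\psi)-H(\psi^B)=\sum_{i=l}^n\Big(q_i(u_i-\tau_i)+\sum_{j<i}\min\{q_i\lambda_{ij}D_{ij},q_j\lambda_{ji}D_{ij}\}\Big)\le Y_l.
$$

In particular, $Y_1\ge H(\psi)$. Summation by parts gives

$$
G^+_{q'}(\phi,\psi)-\sum_{i=1}^nq_i'\tau_i\ \ge\ \sum_{i=1}^nq_i'\gamma_i=\rho_1Y_1+\sum_{l=2}^n(\rho_l-\rho_{l-1})Y_l\ \ge\ \delta H(\psi).\qquad∎
$$

Both lower bounds use the following identity. Let $\Omega_S$ be the set of antisymmetric matrices with entries in $[-1,1]$ that vanish outside $S\times S$. Then

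$$
a_p(S)=\max_{\omega\in\Omega_S}\sum_ip_i\sum_j\lambda_{ij}\omega_{ij}. \tag{6.2}
$$

### Proof of Theorem 4.1

**(i)** Give each pair $\{i,j\}$ the supply $|p_i\lambda_{ij}-p_j\lambda_{ji}|$, to be divided between its endpoints. Give player $i$ the capacity $r(p)p_i$. A family of pairs whose endpoints form the set $S$ has total supply at most $a_p(S)\le r(p)p(S)$. By the max-flow min-cut theorem, there are $x_{ij}\ge0$ with

$$
x_{ij}+x_{ji}=|p_i\lambda_{ij}-p_j\lambda_{ji}|,\qquad \sum_jx_{ij}\le r(p)p_i.
$$

Let $w_{ij}$ be the point between $p_i\lambda_{ij}$ and $p_j\lambda_{ji}$ at distance $x_{ij}$ from the former. Then $w$ is symmetric and nonnegative, and it satisfies (4.1).

Under a deviation of player $i$, the increments satisfy

$$
p_i\Delta J_i-\Delta\Phi^{p,w}=\sum_{j\ne i}(p_i\lambda_{ij}-w_{ij})\Delta\mathcal K_{ij}.
$$

Since $|\Delta\mathcal K_{ij}|\le1$, this gives (3.2) with $\alpha=r(p)$. A minimizer exists by continuity and compactness.

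**(ii)** *Step 1: frequencies of moves.* Fix $r'\in(r,\overline r)$. For each nonempty $S$ and each vertex $\omega$ of the polytope $\Omega_S$, define a vector $\zeta^{S,\omega}$ by

$$
\zeta_i^{S,\omega}=\sum_j\lambda_{ij}\omega_{ij}-r'\mathbf 1_{\{i\in S\}}.
$$

By (6.2), no $p\ge\mathbf 1$ satisfies $p\cdot\zeta^{S,\omega}\le0$ for all $(S,\omega)$. Farkas' lemma gives coefficients $y_{S,\omega}\ge0$, not all zero, with $\sum y_{S,\omega}\zeta^{S,\omega}\ge0$. Set

$$
n_i=\sum_{(S,\omega):\,i\in S}y_{S,\omega},\qquad F=\sum_{(S,\omega)}y_{S,\omega}\,\omega,\qquad n_{ij}=\min\{n_i,n_j\}.
$$

Then $F$ is antisymmetric, and

$$
|F_{ij}|\le n_{ij},\qquad \sum_j\lambda_{ij}F_{ij}>rn_i\quad\text{whenever }n_i>0. \tag{6.3}
$$

These properties survive a small perturbation of the positive coefficients to rationals, followed by scaling. We may therefore assume that each positive $n_i$ is an integer that is at least $3$.

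*Step 2: a periodic schedule.* A player with $n_i=0$ receives one strategy and has $k_{ij}=0$ for all $j$. Every other player receives $\Sigma_i=\mathbb Z/n_i\mathbb Z$. She moves from $l-1$ to $l$ at time $l/n_i$, for each $l\in\mathbb Z$. Simultaneous moves are made in increasing order of index. This gives a cycle of unilateral deviations with period one.

Fix two moving players $i<j$. The states $(s_i,s_j)$ reached by their moves during $(0,1]$ are distinct. Indeed, before time $1$ neither coordinate wraps around, and their sum is positive and strictly increasing. The last two states are $(0,n_j-1)$ and $(0,0)$. The first of these cannot occur earlier, because $1/n_i<(n_j-1)/n_j$.

Thus the state determines which of the two players moved last. Define

$$
k_{ij}(s_i,s_j)=\begin{cases}\frac12(1-F_{ij}/n_{ij})&\text{if $i$ moved last,}\\[2pt] \frac12(1+F_{ij}/n_{ij})&\text{if $j$ moved last,}\end{cases}
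$$

and let $k_{ij}=0$ on states that are never visited.

*Step 3: the gains.* If $n_i=n_j$, the two players alternate. Otherwise, the more frequent player moves between any two consecutive moves of the less frequent one. In both cases, $i$ replaces $j$ as the last mover exactly $n_{ij}$ times per period. Each such move lowers $k_{ij}$ by $F_{ij}/n_{ij}$, and her other moves leave it unchanged. The same holds with $i$ and $j$ exchanged.

Let $\gamma_1,\dots,\gamma_{n_i}$ be the decreases of player $i$'s interaction cost at her own moves. Their sum is $\sum_j\lambda_{ij}F_{ij}$, so their mean $\bar\gamma$ exceeds $r$ by (6.3). Define $\hat C_i$ by

$$
\hat C_i(l-1)-\hat C_i(l)=\bar\gamma-\gamma_l.
$$

This is consistent modulo $n_i$, because the right-hand sides sum to zero. Every move of $i$ now gains exactly $\bar\gamma>r$.

Lemma 6.1 with small $\eta$ transfers the cycle to a game. A rescaled $r$-potential would strictly decrease at each step of the cycle, which is impossible. ∎

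### Proof of Theorem 4.2

**Upper bounds.** Theorem 4.1(i) gives $e(\Lambda)\le\overline r$.

Now consider Algorithm 1. Fix $k$, and write $q=q^k$ and $i=v_k$. Let $\psi$ be obtained from $\phi^N$ by any deviation of player $i$. The chain

$$
\phi^{k-1},\ \phi^k,\ \dots,\ \phi^N,\ \psi
$$

has at most $N+1$ steps and is constant outside $V_k$.

For $l>k$, the profile $\phi^l$ maximizes $G^-_{q^l}(\phi^{l-1},\cdot)$ over a set that contains every coordinatewise mixture of $\phi^{l-1}$ and $\phi^l$. Lemma 6.3 with $\tau=0$ and $\delta=0$ gives $G_q^+(\phi^{l-1},\phi^l)\ge0$. Lemma 6.2 and $G_q^+\ge G_q^-$ then yield

$$
G_q^-(\phi^{k-1},\psi)\ \ge\ G_q^-(\phi^{k-1},\phi^k)+q_i\big(J_i(\phi^N)-J_i(\psi)\big)-(N+2)\,a_q(V_k).
$$

By the choice of $\phi^k$, the left side is at most $G_q^-(\phi^{k-1},\phi^k)$. Also, $a_q(V_k)\le r\,q(V_k)\le rNq_i$. Hence

$$
J_i(\phi^N)-J_i(\psi)\le N(N+2)r.
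$$

Every player equals some $v_k$, so $\mathcal E(\phi^N)\le N(N+2)r$. Letting $r\downarrow\underline r$ gives $e(\Lambda)\le N(N+2)\underline r$.

**Lower bound.** Let $S$ attain the maximum that defines $\underline r$. Apply the minimax theorem to (6.2), with $p$ in the probability simplex on $S$. It gives $\omega\in\Omega_S$ with

$$
\sum_{j\in S}\lambda_{ij}\omega_{ij}\ge\underline r\qquad\text{for all }i\in S.
$$

By [15, Theorem 4.4], there is a finite digraph with the following two properties:

- It has no directed cycle of length at most $N$.
- For every set of at most $N$ vertices, some vertex has an arc to each member of the set.

Let every $\Sigma_i$ be its vertex set, and let $\hat C_i=0$. For distinct $i,j\in S$, define

$$
k_{ij}(s_i,s_j)=\begin{cases}(1-\omega_{ij})/2&\text{if }s_i\to s_j,\\ (1+\omega_{ij})/2&\text{if }s_j\to s_i,\\ 1&\text{otherwise.}\end{cases}
$$

Set $k_{ij}=0$ for all other pairs. This is a finite model, because $\omega$ is antisymmetric and the digraph has no loops or two-cycles.

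Take any profile $s$. Some $i\in S$ has no arc $s_i\to s_j$ with $j\in S$, since otherwise following arcs would produce a cycle of length at most $N$. For this player, $k_{ij}(s_i,s_j)\ge(1+\omega_{ij})/2$ for all $j\in S\setminus\{i\}$. She can switch to a vertex with an arc to every $s_j$, $j\in S$. Since $\lambda_{ij}\ge0$, she gains at least $\sum_{j\in S}\lambda_{ij}\omega_{ij}\ge\underline r$.

Every profile of the finite model therefore has Nash gap at least $\underline r$. Lemma 6.1 with $\eta\downarrow0$ gives $e(\Lambda)\ge\underline r$. ∎

### Proof of Corollary 4.3

**(a)** Consider the strongly connected components of the digraph of positive weights. We use Kolmogorov's criterion in the form of [1, Theorem 4.5]: a matrix has a vector $p>0$ with $p_i\lambda_{ij}=p_j\lambda_{ji}$ for all $i,j$ if and only if it has a symmetric zero pattern and satisfies (4.3).

Assume (4.3). Every arc inside a component lies on a directed cycle, so its reverse is also an arc. Each component therefore has a positive balancing vector. Order the components $B_1,B_2,\dots$ so that $\lambda_{ij}>0$, $i\in B_k$ and $j\in B_l$ imply $l\le k$. Multiply the balancing vector of $B_k$ by $\eta^k$. Each nonzero term of $a_p(S)$ then has the form $p_i\lambda_{ij}=O(\eta)p_j$ with $j\in S$. Letting $\eta\downarrow0$ gives $\overline r=0$. Hence $e(\Lambda)=0$, and every game has an NE.

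Conversely, suppose every game has an NE. Then $\underline r=0$ by Theorem 4.2. By compactness of the simplex, each component carries a nonzero vector $x\ge0$ with $x_i\lambda_{ij}=x_j\lambda_{ji}$ inside it. If $x_i>0$ and $\lambda_{ij}>0$ within the component, then $x_j>0$. So $x$ is positive on the component, and (4.3) holds for cycles inside it. For a cycle that meets two components, both products vanish.

**(b)** Here $a_p(S)=\sum_{i\in S}p_i\sum_{j\in S}\lambda_{ij}$, so $\underline r$ equals the stated expression. By repeatedly removing a player with the smallest remaining row sum, we can relabel so that $\sum_{j>i}\lambda_{ij}\le\underline r$ for all $i$. Take $p_i=\eta^i$ with $0<\eta<1$. For $j<i$, we have $p_i\lambda_{ij}\le\eta\lambda_{ij}p_j$. Hence $r(p)\le\underline r+\eta\sum_{i,j}\lambda_{ij}$, and so $\overline r=\underline r$.

**(c)** The function $p\mapsto a_p([N])$ is convex and invariant under the symmetries of $\Lambda$. Averaging over these symmetries shows that $p=\mathbf 1$ minimizes $a_p([N])/p([N])$. Thus

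$$
\underline r\ge\tfrac12\sum_j|\lambda_{1j}-\lambda_{j1}|\ge r^\star/2.
$$

Now apply (1.3) and Theorem 4.2. ∎

### Proof of Theorem 4.4

By Theorem 4.2, only the upper bound remains, and we may assume $\underline r>0$. Let $p$ satisfy (4.4). Put $r=\kappa^2\underline r$ and $\mathcal Q=\{q:p\le q\le\kappa p\}$.

*Step 1: every $S$ has a vector $q^S\in\mathcal Q$ with $a_{q^S}(S)\le r\,q^S(S)$.*

We use induction on $|S|$. The empty set is trivial, and coordinates outside $S$ play no role.

The minimum of $a_x(S)$ over probability vectors $x$ on $S$ is at most $\underline r$. Call a pair *balanced* if $x_i\lambda_{ij}=x_j\lambda_{ji}>0$. Choose a minimizer whose support $B$ has the smallest size. Subject to this, choose one with as many balanced pairs as possible.

We claim that the balanced pairs connect $B$. Otherwise, let $B'$ be one of their components. Multiply $x$ by $1+t/x(B')$ on $B'$ and by $1-t/x(B\setminus B')$ on $B\setminus B'$. This preserves the total mass and all balanced pairs. The objective is affine in $t$ near $0$, so it is constant there by minimality. It stays constant up to the first $t>0$ at which the support shrinks or a new pair becomes balanced. Either event contradicts the choice of $x$.

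Applying (4.4) along balanced paths gives $x_j/p_j\le\kappa x_i/p_i$ for all $i,j\in B$. So a multiple $q$ of $x$ satisfies $p\le q\le\kappa p$ on $B$, and

$$
a_q(B)+\sum_{i\in B,\ j\in S\setminus B}q_i\lambda_{ij}\le\underline r\,q(B). \tag{6.4}
$$

Outside $B$, redefine $q$ to be $q^{S\setminus B}$. For $i\in B$ and $j\in S\setminus B$, condition (4.4) for a single edge gives

$$
q_j\lambda_{ji}\le\kappa p_j\lambda_{ji}\le\kappa^2q_i\lambda_{ij}.
$$

This pair therefore contributes at most $\kappa^2q_i\lambda_{ij}$ to $a_q(S)$. Together with (6.4) and the induction hypothesis, this proves $a_q(S)\le r\,q(S)$.

*Step 2: moves by coalitions of decreasing weight.* Set

$$
m=\lceil\kappa(2\kappa+1)\rceil,\qquad \beta=(m+1)r,\qquad c=2\beta\kappa N,\qquad \Gamma=2\kappa(2\kappa+1)N.
$$

For $n\ge0$, define scales and switching charges by

$$
\theta_n=\theta_0(2\kappa)^{-n},\qquad \tau_i^n=2\beta\,\#\{1\le l\le n:\ p_i>\theta_l\}.
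$$

Let

$$
R_n(\phi)=\max_{q\in\mathcal Q,\ \psi\in\Pi}\Big(G_q^-(\phi,\psi)-\sum_{i\in M(\phi,\psi)}q_i\tau_i^n\Big)\ \ge0.
$$

The maximum exists because the objective is upper semicontinuous on a compact set.

Fix any $\phi^0$. Since $R_0$ does not depend on $\theta_0$, we can choose $\theta_0\ge\max_ip_i$ with $R_0(\phi^0)\le c\theta_0$. We construct profiles $\phi^n$ with

$$
R_n(\phi^n)\le c\theta_n. \tag{6.5}
$$

Given $\phi^{n-1}$, put $z^0=\phi^{n-1}$. For $l=1,\dots,m$, let $z^l$ be a maximizing profile in $R_n(z^{l-1})$. Let $S_n=\bigcup_lM(z^{l-1},z^l)$ and $q=q^{S_n}$.

The vector $q$ dominates $1/\kappa$ times any element of $\mathcal Q$. So Lemma 6.3 applies to each step with $\delta=1/\kappa$. Combining it with Lemma 6.2 and Step 1 gives

$$
G_q^-(z^0,z^m)\ \ge\ \sum_{i\in S_n}q_i\tau_i^n+\frac1\kappa\sum_{l=0}^{m-1}R_n(z^l)-\beta q(S_n).
$$

By (6.5) at stage $n-1$, the left side is at most $2\kappa c\theta_n+\sum_{i\in S_n}q_i\tau_i^{n-1}$. The players with $p_i\le\theta_n$ have total $q$-weight at most $\kappa N\theta_n$, so

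$$
\sum_{i\in S_n}q_i(\tau_i^n-\tau_i^{n-1})\ge2\beta q(S_n)-c\theta_n.
$$

These three estimates give

$$
\beta q(S_n)+\frac1\kappa\sum_{l=0}^{m-1}R_n(z^l)\le(2\kappa+1)c\theta_n. \tag{6.6}
$$

By the choice of $m$, some $z^l$ with $l<m$ has $R_n(z^l)\le c\theta_n$. Take it as $\phi^n$.

Inequality (6.6) also gives $p(S_n)\le\Gamma\theta_n$. Thus $S_n$ is empty for large $n$, and $\phi^n$ eventually equals a fixed profile $\phi^*$. Since $2\kappa\ge2$, the set $U_n=\bigcup_{l>n}S_l$ satisfies

$$
p(U_n)\le\Gamma\theta_n. \tag{6.7}
$$

*Step 3: the final profile is stable at every scale.* Define

$$
E_n=\max\big\{G_q^-(\phi^*,\psi):\ q\in\mathcal Q,\ p(M(\phi^*,\psi))\le\Gamma\theta_n\big\}.
$$

The feasible set is a finite union of compact sets, and $E_n=0$ for large $n$. Let $\psi$ be a maximizing profile for $E_n$. Put $S=U_n\cup M(\phi^*,\psi)$ and $q=q^S$.

Join $\phi^n$ to $\psi$ by a chain in three parts:

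- Follow the at most $m-1$ moves of Step 2 from $\phi^n$ to $\phi^{n+1}$. Each has $G_q^+\ge0$ by Lemma 6.3.
- Move from $\phi^{n+1}$ to $\phi^*$ in one step. By Lemma 6.2 and (6.7), $G_q^+(\phi^{n+1},\phi^*)=-G_q^-(\phi^*,\phi^{n+1})\ge-E_{n+1}$.
- Move from $\phi^*$ to $\psi$. The constraint defining $E_n$ passes to subcoalitions, so Lemma 6.3 gives $G_q^+(\phi^*,\psi)\ge E_n/\kappa$.

The chain is constant outside $S$. Lemma 6.2 and (6.5) yield

$$
\frac{E_n}\kappa-E_{n+1}-(m+2)r\,q(S)\ \le\ G_q^-(\phi^n,\psi)\ \le\ c\theta_n+\sum_{j\in S}q_j\tau_j^n.
$$

By (6.7), $p(S)\le2\Gamma\theta_n$. Hence $q(S)\le2\kappa\Gamma\theta_n$, and every $j\in S$ has $\tau_j^n\le2\beta\big(1+\log_{2\kappa}(2\Gamma)\big)$. For a constant $c'$ depending only on $\kappa$, we obtain

$$
E_n\le\kappa E_{n+1}+c'r(N\log N)\,\theta_n.
$$

Since $\kappa^l\theta_{n+l}=2^{-l}\theta_n$ and $E_{n+l}$ eventually vanishes, iteration gives

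$$
E_n\le2c'r(N\log N)\theta_n.
$$

Finally, fix a player $i$, and let $n\ge0$ be the largest index with $p_i\le\Gamma\theta_n$. Then $p_i>\Gamma\theta_n/(2\kappa)\ge N\theta_n$. Her unilateral deviations are feasible in the definition of $E_n$, with $q=p$. She can therefore gain at most $E_n/p_i\le2c'r\log N$. Thus $\mathcal E(\phi^*)\le2c'\kappa^2(\log N)\,\underline r$. ∎

## 7. Conclusions and Future Work

The two orders of optimization in (1.2) answer different questions about the game of [1]. The min–max $\overline r$ is the exact worst-case threshold for rescaled $\alpha$-potentials. The max–min $\underline r$ determines the worst-case Nash gap within a factor $N(N+2)$ for every matrix, and within $O_\kappa(\log N)$ for $\kappa$-reversible matrices.

We have not determined $e(\Lambda)$ exactly in general. We do not know whether a logarithmic factor suffices for all matrices, or whether any dependence on $N$ is necessary. It also remains open whether the lower bounds persist for kernels that decrease with distance.
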